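\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amsmath,amssymb,cite}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ccc}{\mathbf{c}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\BB}{\mathbf{B}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Sp}{\operatorname{Sp}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The $b$-symbol BCH Bound and the $b$-symbol distance of long BCH codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The BCH Bound estimates the Hamming distance of a cyclic code from one run of consecutive zeros. We prove that in the $b$-symbol metric the contributions of $b$ runs add up. If a cyclic code over $\F_q$ has length $n$ coprime to $q$, and its defining set has $b$ maximal runs of lengths $\delta_1-1,\ldots,\delta_b-1$ in arbitrary positions, then $d_b\geq\delta_1+\cdots+\delta_b$. We deduce that long primitive narrow-sense BCH codes of rate $R$ over a fixed field, which are bad in the Hamming metric, have relative $b$-symbol distance at least $1-R^{\beta}-o(1)$ when $b=n^{\beta+o(1)}$ with $0<\beta\leq1$. They can be list decoded up to any smaller fixed fraction of $b$-symbol errors in randomized polynomial time, with lists of constant size. In particular, they asymptotically meet the Reiger Bound, even for $n^{o(1)}$ bursts.
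\end{abstract}

\section{Introduction}
The $b$-symbol metric models a channel that reads overlapping windows of $b$ consecutive symbols. It was introduced for $b=2$ by Cassuto and Blaum \cite{CB} and for general $b$ by Yaakobi, Bruck and Siegel \cite{YBS}. From the start, a main question has been how much a cyclic code gains on such a channel, that is, how far its minimum $b$-symbol distance $d_b$ exceeds its Hamming distance $d_1$. Gains by an additive constant were obtained for $b=2$ in \cite{CB,CLL}. The inequality $d_2\geq\lceil 3d_1/2\rceil$ for binary cyclic codes of dimension at least two was proved in \cite{YBS} and extended in \cite{SOS}. Exact $b$-symbol weights have been studied mostly for codes with few nonzeros (e.g.\ irreducible cyclic codes \cite{ZS} and dual Melas codes \cite{HS}). Upper bounds of Griesmer type are given in \cite{Luo,Kurz}.

Shi, Zhu and Helleseth \cite{SZH} connected the question with the generalized Hamming weights $\dd_b$ of \cite{Wei}. For a cyclic code $C$ of dimension at least $b$, their results give
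\begin{equation}\label{old}
d_b(C)\geq\dd_b(C)\quad\text{and}\quad d_b(C)\geq\sum_{i=0}^{b-1}\left\lceil\frac{d_1(C)}{q^i}\right\rceil .
\end{equation}
As far as we know, these are the strongest general lower bounds available. The sum in (\ref{old}) is less than $\frac{q}{q-1}d_1(C)+b$. Since long BCH codes are bad in the Hamming metric \cite{LW,Ber}, it does not give them a positive relative distance for any $b=o(n)$.

The paper \cite{SZH} also computes $b$-symbol weights from the runs of zeros of a vector. In this paper, we compare these runs with the runs of zeros of its Fourier transform. Assuming $\gcd(n,q)=1$, we obtain the following results.
\begin{itemize}
\item For every nonzero cyclic code, $d_b$ is at least the sum of the $b$ largest gaps in its set of nonzeros (Theorem \ref{main}). For $b=1$ this is the BCH Bound. It is attained for every choice of the $b$ gap lengths.
\item A narrow-sense BCH code of designed distance $\delta\leq n/q^{\lceil\log_qb\rceil}$ has $d_b\geq\delta\big(1+\frac{q-1}{q}\lfloor\log_qb\rfloor\big)$ (Theorem \ref{finite}). The factor gained is unbounded in $b$.
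\item For fixed $q$, primitive narrow-sense BCH codes of rate tending to $R\in(0,1)$ have $d_b\geq(1-R^\beta-o(1))n$ when $b=n^{\beta+o(1)}$, $0<\beta\leq1$ (Theorem \ref{good}). For $\beta=1$ and $b=o(n)$ this matches the Singleton Bound. For $\beta<1$ it is out of reach of both inequalities in (\ref{old}) (Proposition \ref{ghw}).
\item These distances can be used by a randomized polynomial-time list decoder (Theorem \ref{decode} and Corollary \ref{final}).
\end{itemize}

Our main tool is the folded Wronskian, which Guruswami and Kopparty \cite{GK} applied to spaces of polynomials of low degree. We apply it to the pieces into which the gaps cut a codeword. Taking the Wronskian of the summands of a function is a classical way of counting its zeros \cite{VP}. The decoding results adapt arguments developed for folded Reed--Solomon codes in \cite{GW,CZ,AHS}. List decoding of Reed--Solomon codes in the symbol-pair metric was treated in \cite{LXY}.

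Section 2 fixes the notation. Section 3 contains the bound and its consequences. Section 4 lists what remains open.

\section{Preliminaries}
We use the following notation.
\begin{itemize}
\item $n\geq2$ is coprime to the prime power $q$, and $1\leq b\leq n$.
\item $\alpha$ is an element of order $n$, $\omega=\alpha^{-1}$, and $\F=\F_q(\alpha)$.
\item Coordinates are indexed by $\Z_n$. An \emph{interval} is a nonempty set of cyclically consecutive elements of $\Z_n$.
\item All codes are linear and nonzero.
\end{itemize}

\subsection{The metrics}
\begin{itemize}
\item The $i$-th \emph{window} of $\vv\in\F^n$ is $\pi_b(\vv)_i=(v_i,\ldots,v_{i+b-1})$.
\item $w_b(\vv)$ is the number of $i\in\Z_n$ with $\pi_b(\vv)_i\neq\mathbf0$, and $d_b(C)$ is the least value of $w_b$ on $C\setminus\{\mathbf0\}$.
\item $\dd_b(C)$ is the least size of the support of a $b$-dimensional subcode of $C$.
\item For a subspace $A\subseteq\F^n$, we put $A[i]=\{\vv\in A\mid\pi_b(\vv)_i=\mathbf0\}$.
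\end{itemize}
An $[n,k]$ code satisfies the $b$-symbol Singleton Bound $d_b(C)\leq n-k+b$, and is called $b$-symbol MDS if equality holds \cite{DZG}. If $\vv$ is supported on $r$ intervals of total size $N$, then
\begin{equation}\label{burst}
w_b(\vv)\leq N+r(b-1).
\end{equation}

\subsection{Gaps}
Let $S\subseteq\Z_n$ be nonempty. It divides the circle $\mathbb R/n\Z$ into $|S|$ open arcs, called the \emph{gaps} of $S$. Denote their lengths by $g_1(S)\geq g_2(S)\geq\cdots$, with $g_i(S)=0$ for $i>|S|$, and put
$$\Delta_b(S)=g_1(S)+\cdots+g_b(S).$$
A gap of length $g\geq2$ corresponds to a maximal run of $g-1$ elements outside $S$. For example, $S=\{0,3,5,6\}\subseteq\Z_7$ has gaps of lengths $3,2,1,1$. We need two simple facts.
\begin{itemize}
\item[(G1)] Let $1\leq u\leq|S|$. Deleting the $u$ largest gaps from the circle leaves pairwise disjoint intervals $I_1,\ldots,I_u$ which cover $S$ and satisfy $\sum_l(|I_l|-1)=n-\Delta_u(S)$.
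\item[(G2)] If $S$ is disjoint from a union of at most $b$ open arcs, then $\Delta_b(S)$ is at least the length of this union. Indeed, each arc lies in one gap.
\end{itemize}
A nonzero coordinate that follows a gap of length $g$ in the support is the first nonzero entry of $\min\{g,b\}$ windows. Hence, for $\vv\neq\mathbf0$,
\begin{equation}\label{runs}
w_b(\vv)=\sum_i\min\{g_i(\supp\vv),b\}.
\end{equation}
This is the run formula of \cite{SZH}.

\subsection{Cyclic codes}
Every $\vv\in\F^n$ can be written uniquely as $v_i=\sum_{j\in\Z_n}\hat v_j\omega^{ij}$, where $\hat v_j=n^{-1}\sum_iv_i\alpha^{ij}$. Put
$$\Sp(\vv)=\{j\mid\hat v_j\neq0\},\qquad E(S)=\{\vv\in\F^n\mid\Sp(\vv)\subseteq S\}.$$
The \emph{defining set} of a cyclic $[n,k]$ code $C$ over $\F_q$ consists of those $j$ for which $\alpha^j$ is a root of the generator polynomial. Its complement $T$ is the set of \emph{nonzeros}. We have $|T|=k$, and $E(T)$ is the $\F$-span of $C$.

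We represent an interval $I$ by integers $a,a+1,\ldots,a+|I|-1$ with $a\geq0$. For $\vv\in E(I)$ there is a unique polynomial $f$ with exponents among these integers such that $v_i=f(\omega^i)$ for all $i$. We identify $\vv$ with $f$. A subspace of $E(I)$ then has a basis of polynomials of distinct degrees.

For $2\leq\delta\leq n$, the \emph{narrow-sense BCH code} of designed distance $\delta$ has the defining set
$$\{j\in\Z_n\mid q^aj\bmod n\in\{1,\ldots,\delta-1\}\text{ for some }a\geq0\}.$$
It is \emph{primitive} if $n=q^m-1$.

\section{The $b$-symbol BCH Bound and its consequences}

\subsection{Cyclic codes}
We begin with a lemma on subspaces. The bound needs only the case $\dim A=1$. The general case will be used for decoding.

\begin{lemma}\label{key}
Let $I_1,\ldots,I_u$ be pairwise disjoint intervals, and let $K_l\subseteq E(I_l)$ be subspaces with $\sum_l\dim K_l\leq b$. Then every subspace $A\subseteq K_1\oplus\cdots\oplus K_u$ satisfies
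$$\sum_{i\in\Z_n}\dim A[i]\leq\dim A\cdot\sum_{l=1}^u(|I_l|-1).$$
\end{lemma}
\begin{proof}
Assume $A\neq\{\mathbf0\}$. Replacing $K_l$ by the projection of $A$ to $K_l$, we may assume $\dim K_l\leq\dim A$. Choose in each $K_l$ a basis of polynomials of distinct degrees, and let $f_1,\ldots,f_t$ be the union of these bases. Then $t\leq b$. Since the intervals are disjoint, the degrees $e_j=\deg f_j$ are distinct modulo $n$. Consider
$$M(X)=\begin{pmatrix}
f_1(X)&\cdots&f_t(X)\\
f_1(\omega X)&\cdots&f_t(\omega X)\\
\vdots&&\vdots\\
f_1(\omega^{t-1}X)&\cdots&f_t(\omega^{t-1}X)
\end{pmatrix}.$$
The coefficient of $X^{e_1+\cdots+e_t}$ in $\det M(X)$ is the product of the leading coefficients of the $f_j$ and the Vandermonde determinant of $\omega^{e_1},\ldots,\omega^{e_t}$. Thus $\det M(X)\neq0$.

A column coming from $K_l$ is a power of $X$ times a column of polynomials of degree at most $|I_l|-1$. So the number of nonzero roots of $\det M(X)$, counted with multiplicity, is at most
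$$\sum_l\dim K_l\cdot(|I_l|-1)\leq\dim A\cdot\sum_l(|I_l|-1).$$

If $\vv=\sum_j\lambda_jf_j$, then $M(\omega^i)(\lambda_1,\ldots,\lambda_t)^{\top}=(v_i,\ldots,v_{i+t-1})^{\top}$. As $t\leq b$, the kernel of $M(\omega^i)$ has dimension at least $\dim A[i]$. After multiplying $M(X)$ on the right by a suitable constant invertible matrix, that many columns are divisible by $X-\omega^i$. Therefore $\omega^i$ is a root of $\det M(X)$ of multiplicity at least $\dim A[i]$. Summing over $i$ proves the lemma.
\end{proof}

\begin{theorem}[$b$-Symbol BCH Bound]\label{main}
Let $T\subseteq\Z_n$ be nonempty. Every nonzero $\vv\in E(T)$ has $w_b(\vv)\geq\Delta_b(T)$. In particular, a cyclic code $C$ with set of nonzeros $T$ satisfies
$$d_b(C)\geq g_1(T)+g_2(T)+\cdots+g_b(T).$$
\end{theorem}
\begin{proof}
Let $u=\min\{b,|T|\}$, so that $\Delta_u(T)=\Delta_b(T)$. Take $I_1,\ldots,I_u$ as in (G1), and write $\vv=\vv_1+\cdots+\vv_u$ with $\vv_l\in E(I_l)$. Lemma \ref{key} with $K_l=\langle\vv_l\rangle$ and $A=\langle\vv\rangle$ gives $n-w_b(\vv)\leq n-\Delta_u(T)$.
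\end{proof}

Thus $b$ distinct maximal runs of lengths $\delta_1-1,\ldots,\delta_b-1$ in the defining set give $d_b(C)\geq\delta_1+\cdots+\delta_b$. Nothing is required of their relative positions.

\begin{corollary}\label{mds}
A cyclic $[n,k]$ code whose defining set is a union of at most $b$ intervals, where $b\leq k$, is $b$-symbol MDS.
\end{corollary}
\begin{proof}
The $k-b$ smallest gaps of $T$ have length $1$, so $\Delta_b(T)=n-k+b$.
\end{proof}

When $n\mid q-1$, every nonempty $T$ is the set of nonzeros of a cyclic code. Hence Theorem \ref{main} is attained for every prescribed list $g_1\geq\cdots\geq g_b\geq1$. It is also exact for some codes far from the Singleton Bound.

\begin{example}
(i) Let $n=q^m-1$ and $T=\{1,q,\ldots,q^{m-1}\}$. The gaps have lengths $(q-1)q^i$ for $0\leq i<m$. So $\Delta_b(T)=q^m-q^{m-b}$ for $b\leq m$, which is the exact value of $d_b$ \cite{SZH}.

(ii) For the binary Hamming code of length $2^m-1$, $m\geq3$, there is one gap of length $3$, there are $m-2$ gaps of length $2$, and the rest have length $1$. So $\Delta_b(T)=\min\{2b+1,m+b\}$ for $b\leq k$. This is exact, by (\ref{burst}) applied to a codeword $1+X+X^e$ and to the generator polynomial.
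\end{example}

\begin{remark}
(i) Let $\lambda$ and $\mu$ be the partitions of $n$ formed by the gap lengths of $\supp\vv$ and of $\Sp(\vv)$. By (\ref{runs}), Theorem \ref{main} says that
$$\mu_1+\cdots+\mu_b\leq\sum_i\min\{\lambda_i,b\}\qquad\text{for all }b.$$
In other words, $\mu$ is dominated by the conjugate partition of $\lambda$. The proof works over any field containing an element of order $n$.

(ii) If $\supp\vv$ and $\Sp(\vv)$ are disjoint unions of $r$ and $r'$ intervals, then (\ref{burst}) and the case $b=r'$ give
$$|\supp\vv|+|\Sp(\vv)|\geq n+1-(r-1)(r'-1).$$
With all intervals of size one, this is the uncertainty principle $|\supp\vv|\cdot|\Sp(\vv)|\geq n$ of \cite{DS}.

(iii) A constacyclic code of length coprime to $q$ becomes cyclic over an extension field after its coordinates are scaled. So the bound applies to these codes as well.
\end{remark}

\subsection{BCH codes}
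A BCH code is designed to have one long run in its defining set. The conjugates of this run contain many shorter runs. The BCH Bound ignores them, but Theorem \ref{main} counts them.

\begin{theorem}\label{finite}
Let $C$ be a narrow-sense BCH code over $\F_q$ of length $n$ and designed distance $\delta$. If $\delta\, q^{\lceil\log_qb\rceil}\leq n$, then
$$d_b(C)\geq\sum_{i=1}^{b}\left\lceil\frac{\delta}{q^{\lceil\log_qi\rceil}}\right\rceil\geq\delta\left(1+\frac{q-1}{q}\lfloor\log_qb\rfloor\right).$$
\end{theorem}
\begin{proof}
Put $N=\lceil\log_qb\rceil$. Let $x\in[0,1)$ be a multiple of $q^{-N}$, and let $a=a(x)\geq0$ be least such that $q^ax$ is an integer. An integer $j$ with $xn<j<xn+\delta/q^a$ satisfies $0<q^aj-(q^ax)n<\delta$, so it lies in the defining set. Hence $T$ is disjoint from the open arc
$$\big(\lfloor xn\rfloor,\ \lfloor xn\rfloor+\lceil\delta/q^{a(x)}\rceil\big).$$
These $q^N$ arcs have length at most $\delta$, and their left endpoints are at least $\lfloor n/q^N\rfloor\geq\delta$ apart. So they are pairwise disjoint.

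For $0\leq a\leq N$, exactly $q^a$ of the points $x$ have $a(x)\leq a$. If the points are listed by increasing $a(x)$, the $i$-th one therefore has $a(x)=\lceil\log_qi\rceil$. The first inequality now follows from (G2) and Theorem \ref{main}. For the second, note that for each $1\leq a\leq\lfloor\log_qb\rfloor$ the terms with $q^{a-1}<i\leq q^a$ contribute at least $\delta(q-1)/q$.
\end{proof}

When $d_1(C)=\delta$, this replaces the geometric series in (\ref{old}) by a series of harmonic type, which is at least as large term by term.

\begin{example}
The binary BCH code with $n=1023$ and $\delta=d_1=63$ has the following lower bounds on $d_b$.
\begin{center}
\begin{tabular}{l|ccccc}
$b$&1&2&4&8&16\\\hline
The sum in (\ref{old})&63&95&119&127&135\\
Theorem \ref{finite}&63&95&127&159&191
\end{tabular}
\end{center}
\end{example}

We turn to codes of constant rate, for which the arcs overlap. Fix $q$ and $R\in(0,1)$. From now on, $C_m$ denotes a primitive narrow-sense BCH code over $\F_q$ of length $n=q^m-1$ whose rate tends to $R$ as $m\to\infty$. Such codes exist, because increasing $\delta$ by one lowers the dimension by at most $m$. Let $T_m$ be the set of nonzeros of $C_m$.

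\begin{theorem}\label{good}
Let $0<\beta\leq1$ and $b=n^{\beta+o(1)}$ with $b\leq n$. Then
$$d_b(C_m)\geq\Delta_b(T_m)\geq(1-R^{\beta}-o(1))\,n.$$
In particular, if $b=n^{1-o(1)}$ and $b=o(n)$, then $d_b(C_m)/n\to1-R$.
\end{theorem}
\begin{proof}
Put $\theta=\delta/n$ and $z=\lceil3\log_qm\rceil$. Call a word $x_1\cdots x_z$ of $q$-ary digits \emph{small} if $\sum_hx_hq^{-h}<\theta$, and call the largest small word \emph{critical}. If $0\leq x<\theta$, then the expansion of $x$ starts with a small word. Conversely, if it starts with a small word that is not critical, then $x<\theta$.

Let $\eta\geq\theta$ be the probability that a uniformly random word is small. Let $p(N)$ be the probability that no $z$ consecutive digits of a uniformly random string of length $N$ form a small word. Fewer than $z$ words cross a given cut of a string, so
\begin{equation}\label{mult}
0\leq p(N_1)p(N_2)-p(N_1+N_2)\leq z\eta .
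\end{equation}

We first express the rate through $p$. For $0<j<n$, the expansion of $j/n$ repeats the $m$ digits of $j$ periodically, and the fractional parts of the numbers $q^aj/n$ correspond to the cyclic shifts of these digits. Unless the critical word occurs cyclically in the digits of $j$, we therefore have $j\in T_m$ if and only if no small word occurs cyclically. The critical word occurs in a fraction at most $mq^{-z}=o(1)$ of all strings. Hence
$$p(m)-z\eta-o(1)\leq R\leq p(m)+o(1).$$
Disjoint words are independent, so $p(m)\leq(1-\eta)^{\lfloor m/z\rfloor}$. Since $R>0$, we get $\eta=O(z/m)$. It follows that
\begin{equation}\label{limits}
z\eta\to0,\qquad \delta/n\to0,\qquad p(m)\to R.
\end{equation}

Fix positive integers $s,t$ with $s/t<\beta$, and put $N=s\lfloor m/t\rfloor$. For large $m$ we have $m-t\lfloor m/t\rfloor<z$, so $p(m-t\lfloor m/t\rfloor)=1$. By (\ref{mult}) and (\ref{limits}), $p(\lfloor m/t\rfloor)^t\to R$, and then $p(N)\to R^{s/t}$. Also $q^N\leq b$ for large $m$. Consider
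$$\Omega=\bigcup_{a=0}^{N}\ \bigcup_{\rho=0}^{q^a-1}\left(\frac{\rho}{q^a},\frac{\rho+\theta}{q^a}\right).$$
This is the set of $x\in[0,1)$ such that the fractional part of $q^ax$ lies in $(0,\theta)$ for some $0\leq a\leq N$. Thus $n\Omega$ is disjoint from $T_m$. All left endpoints are multiples of $q^{-N}$, and arcs with the same left endpoint are nested. So $\Omega$ is a union of $q^N\leq b$ open arcs.

Apart from a null set, $\Omega$ contains every $x$ whose first $N$ digits contain a small word that is not critical. Its length is therefore at least $1-p(N)-mq^{-z}$. By (G2),
$$\liminf_{m\to\infty}\Delta_b(T_m)/n\geq1-R^{s/t}.$$
Let $s/t$ tend to $\beta$ and apply Theorem \ref{main}. The last assertion follows from the $b$-symbol Singleton Bound.
\end{proof}

\subsection{Comparison with the generalized Hamming metric}
Since $b$ is large in Theorem \ref{good}, one may ask whether the inequality $d_b\geq\dd_b$ already gives a linear distance. The following estimate shows that it does not.

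\begin{proposition}\label{ghw}
If $b=n^{\beta+o(1)}$ with $0<\beta<1$, then $\dd_b(C_m)=o(n)$. Consequently $d_b(C_m)/\dd_b(C_m)\to\infty$.
\end{proposition}
\begin{proof}
Here $\F=\F_{q^m}$. Regard vectors as functions of $x=\alpha^i\in\F^*$, so that $x^e\in E(T_m)$ if and only if $-e\in T_m$. By (\ref{limits}), $\ell=\lfloor\log_q(n/\delta)\rfloor$ tends to infinity. Every element of the defining set has $\ell$ cyclically consecutive zeros among its $m$ digits, and the digits of $n-e$ are complementary to those of $e$. So, for $0\leq e<n$, we have $x^e\in E(T_m)$ whenever every $\ell$ cyclically consecutive digits of $e$ include a zero.

Fix $t\geq1$ and put $w=t(q-1)$. For large $m$, mark $O(m/\ell)$ blocks of $w+1$ consecutive digit positions, so that every $\ell$ cyclically consecutive positions contain a block. Let $V$ be spanned by the $x^e$ for which all marked digits of $e$ are zero. Then $\dim V=n^{1-o(1)}$.

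Choose $\lambda_1,\ldots,\lambda_t\in\F$ linearly independent over $\F_q$. For $\gamma\in\F_q^t$, put
$$\chi_\gamma(x)=\prod_{l=1}^t\Big(1-\big(\mathrm{Tr}_{\F/\F_q}(\lambda_lx)-\gamma_l\big)^{q-1}\Big).$$
These functions sum to $1$, and each has support of size at most $q^{m-t}$. Their exponents are sums of at most $w$ powers of $q$. Adding a power of $q$ modulo $n$, with cyclic carries, increases at most one digit. After at most $w$ such additions, every marked block still contains a zero. Hence $\chi_\gamma V\subseteq E(T_m)$.

Since $V\subseteq\sum_\gamma\chi_\gamma V$, some $\chi_\gamma V$ has dimension at least $q^{-t}\dim V$, which exceeds $b$ for large $m$. The dimension of the subcode supported on a given set does not change under field extension. So $\dd_b(C_m)\leq q^{m-t}$ for large $m$, and $t$ was arbitrary.
\end{proof}

\subsection{Decoding}
Let $C$ be a cyclic code with set of nonzeros $T$. Let $\yy=(\yy_i)_{i\in\Z_n}$ be an output of the $b$-symbol channel, with $\yy_i=(y_{i,0},\ldots,y_{i,b-1})\in\F_q^b$. Different windows $\yy_i$ need not be consistent with one another. For an integer $\tau\geq0$, put
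$$\mathcal L(\yy,\tau)=\{\ccc\in C\mid\pi_b(\ccc)_i\neq\yy_i\text{ for at most }\tau\text{ indices }i\}.$$
We first bound the size of this list. Given Lemma \ref{key}, the argument is that of Chen and Zhang \cite{CZ}.

\begin{theorem}\label{list}
Let $1\leq L\leq b$ be an integer. If $\tau<\frac{L}{L+1}\Delta_{\lfloor b/L\rfloor}(T)$, then $|\mathcal L(\yy,\tau)|\leq L$.
\end{theorem}
\begin{proof}
Put $u=\min\{\lfloor b/L\rfloor,|T|\}$ and $\Delta=\Delta_u(T)$, and take the intervals of (G1). If $A\subseteq E(T)$ has dimension at most $L$, then its $u$ projections have total dimension at most $b$. Lemma \ref{key} gives $\sum_i\dim A[i]\leq(n-\Delta)\dim A$.

For a nonempty $Y\subseteq C$, let $Y^{(i)}=\{\ccc\in Y\mid\pi_b(\ccc)_i=\yy_i\}$ and $\nu_i(Y)=\max\{|Y^{(i)}|-1,0\}$. We claim that
\begin{equation}\label{agree}
\sum_i\nu_i(Y)\leq(n-\Delta)(|Y|-1)\qquad\text{if }|Y|\leq L+1.
\end{equation}
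This is clear for $|Y|=1$. Otherwise, let $\ccc_0,\ldots,\ccc_a\in Y$ be an affine basis of the affine span of $Y$ over $\F$, and let $A$ be its direction space. Then $1\leq a\leq L$. Let $Y_j$ consist of the points of $Y$ that lie in the affine span of $\ccc_0,\ldots,\ccc_j$ but not in that of $\ccc_0,\ldots,\ccc_{j-1}$. This partitions $Y$ into $a+1$ nonempty parts, and points taken from distinct parts are affinely independent.

The set $Y^{(i)}$ lies in a coset of $A[i]$, so it meets at most $\dim A[i]+1$ parts. Thus $\nu_i(Y)\leq\sum_j\nu_i(Y_j)+\dim A[i]$. By induction, $\sum_i\nu_i(Y)\leq(n-\Delta)(|Y|-a-1)+(n-\Delta)a$, which is (\ref{agree}).

If the list contained $L+1$ codewords, then (\ref{agree}) would give $(L+1)(n-\tau)\leq n+L(n-\Delta)$. This says $(L+1)\tau\geq L\Delta$, a contradiction.
\end{proof}

To find the list, we need a way to search an affine space. The next lemma is the weighted pruning of Ashvinkumar, Habib and Srivastava \cite{AHS}, in the form that we use.

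\begin{lemma}\label{prune}
Let $K\subseteq\F^n$ be a subspace such that $\sum_i\dim A[i]\leq(n-\tau-1)\dim A$ for all subspaces $A\subseteq K$. Let $H$ be a coset of an $a$-dimensional subspace of $K$. There is a randomized procedure, using $n^{O(1)}$ operations in $\F$, which outputs at most one vector and outputs each $\ccc\in H\cap\mathcal L(\yy,\tau)$ with probability at least $1/(na+1)$.
\end{lemma}
\begin{proof}
If $a=0$, output the point of $H$. Otherwise put $H_i=\{\vv\in H\mid\pi_b(\vv)_i=\yy_i\}$, and call $i$ admissible if $\emptyset\neq H_i\neq H$. Choose an admissible $i$ with probability proportional to the weight $n\dim H_i+1$, and continue with $H_i$. Stop if there is no admissible index.

Let $A$ be the direction space of $H$. A nonempty $H_i$ is a coset of $A[i]$. If exactly $N_0$ indices have $H_i=H$, then $N_0\leq n-\tau-1$, and the admissible indices have total weight at most
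$$na(n-\tau-1-N_0)+n\leq na(n-\tau-N_0).$$
At least $n-\tau-N_0$ admissible indices satisfy $\ccc\in H_i$. By induction, for each of them the weight times the probability of reaching $\ccc$ from $H_i$ is at least $1$. So $\ccc$ is output with probability at least $1/(na)$.
\end{proof}

The decoder starts with linear interpolation as in \cite{GW}. Two further points are needed for a general cyclic code. The interpolated identity is forced by the $b$-symbol BCH Bound instead of a count of degrees. Moreover, its solution space splits along the gaps, so that Lemma \ref{key} applies to all of its subspaces.

\begin{theorem}\label{decode}
Let $u\geq1$ be an integer and $0\leq\tau<(1-6u/b)\Delta_u(T)$. There is a randomized algorithm, using $n^{O(1)}$ operations in $\F$, which outputs $\mathcal L(\yy,\tau)$ with probability at least $1-2^{-n}$.
\end{theorem}
\begin{proof}
\emph{Parameters.} Put $D=\lceil b/2\rceil$ and $\ell=b-D+1$. Both lie between $b/2$ and $b$. Define $\Phi(s)=\sum_{i=1}^u\max\{g_i(T)-s,0\}$, and let $s\geq0$ be the least integer with $\Phi(s+1)<D(s+1)$. Write $\Phi=\Phi(s)$. Then $\Phi\geq Ds$, so $\Phi\geq\Delta_u(T)-us\geq\Delta_u(T)-u\Phi/D$. Since $(1-6x)(1+2x)(1+4x)\leq1$ for $x\geq0$, we obtain
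\begin{equation}\label{phi}
\Phi\geq\frac{\Delta_u(T)}{1+2u/b}>\tau\left(1+\frac{4u}{b}\right).
\end{equation}
Let $u'\geq1$ be the number of $i\leq u$ with $g_i(T)>s$. Let $I_1,\ldots,I_{u'}$ be the intervals of (G1) for the $u'$ largest gaps, and let $J_l$ be $I_l$ extended by $s$ elements to the right. The deleted gaps are longer than $s$, so the $J_l$ are pairwise disjoint and $|J_l|=|I_l|+s\leq n$. With $I=\bigcup I_l$ and $J=\bigcup J_l$, we have
\begin{equation}\label{sizes}
\sum_l(|I_l|-1)\leq\sum_l(|J_l|-1)=n-\Phi,\qquad|J|=n-\Phi(s+1).
\end{equation}
Lemma \ref{key}, applied with windows of length $u$ as in the proof of Theorem \ref{main}, shows that every nonzero $\vv\in E(J)$ has $w_u(\vv)\geq\Phi$.

\emph{Interpolation.} Fix an offset $i_0\in\Z_n$. Starting at $i_0$, divide $\Z_n$ into $\lceil n/\ell\rceil$ consecutive intervals, called tiles, all of size $\ell$ except that the last may be shorter. Find polynomials $P_0,\ldots,P_{D-1}\in\F[X]$ of degree at most $s$ and a vector $\BB\in E(J)$, not all zero, such that
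$$\sum_{h=0}^{D-1}P_h(\omega^{i+e})\,y_{i,e+h}=B_{i+e}$$
whenever $i$ is the first element of a tile and $0\leq e<$ the size of that tile. Here $e+h\leq b-1$. These are $n$ homogeneous linear equations in $D(s+1)+|J|>n$ unknowns, so a solution exists. Some $P_h$ is nonzero, since otherwise $\BB=\mathbf0$ too. Define a linear map $P$ on $\F^n$ by
$$(P\vv)_i=\sum_{h=0}^{D-1}P_h(\omega^i)v_{i+h}.$$
It sends $f\in E(I_l)$ to $\sum_hP_h(X)f(\omega^hX)\in E(J_l)$.

Let $\ccc\in\mathcal L(\yy,\tau)$. Call a tile bad if its first element $i$ has $\pi_b(\ccc)_i\neq\yy_i$. The vector $P\ccc-\BB$ lies in $E(J)$ and is supported on the bad tiles. By (\ref{burst}),
$$w_u(P\ccc-\BB)\leq\sum_{U\text{ a bad tile}}(|U|+u-1).$$
For a uniformly random offset, each tile is bad with probability at most $\tau/n$. The mean of the right-hand side is thus at most
$$\frac{\tau}{n}\big(n+(u-1)\lceil n/\ell\rceil\big)\leq\tau(1+4u/b)<\Phi.$$
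Hence $P\ccc=\BB$ for at least one offset.

\emph{The solution space.} Let $K=\{\vv\in E(I)\mid P\vv=\mathbf0\}$. Since the $J_l$ are disjoint, $K=\bigoplus_lK_l$ with $K_l=K\cap E(I_l)$. Let $s'=\max_h\deg P_h$, let $p_h$ be the coefficient of $X^{s'}$ in $P_h$, and put $Q(X)=\sum_hp_hX^h\neq0$.

If $f\in K_l$ has degree $j$, then $\sum_hP_h(X)f(\omega^hX)$ is the zero polynomial, and its coefficient of $X^{j+s'}$ gives $Q(\omega^j)=0$. Take bases of the $K_l$ with distinct degrees. All these degrees are distinct modulo $n$, so $\dim K\leq\deg Q<b$. By Lemma \ref{key}, (\ref{sizes}) and $\Phi\geq\tau+1$, the space $K$ satisfies the hypothesis of Lemma \ref{prune}.

\emph{The algorithm.} For each offset, compute $H=\{\vv\in E(I)\mid P\vv=\BB\}$. If $H\neq\emptyset$, run the procedure of Lemma \ref{prune} on it $4n^3$ times. Keep the outputs that belong to $\mathcal L(\yy,\tau)$. Each member of the list has, for some offset, probability at least $n^{-2}$ in every run. So the list has at most $n^3$ members, and the probability of missing one is at most $n^3e^{-4n}\leq2^{-n}$.
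\end{proof}

\begin{corollary}\label{final}
Fix $0<\varepsilon<1$. The following hold for all large $m$.
\begin{enumerate}
\item If $b=n^{\beta+o(1)}\leq n$ with $0<\beta\leq1$, then $C_m$ can be list decoded from $(1-R^\beta-\varepsilon)n$ erroneous $b$-symbols in randomized polynomial time, with at most $\lceil1/\varepsilon\rceil$ codewords in the list.
\item If $r=n^{o(1)}$, then $C_m$ uniquely corrects, in randomized polynomial time, every error vector supported on at most $r$ intervals of total size at most $(1-R-\varepsilon)n/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, apply Theorem \ref{list} with $L=\lceil1/\varepsilon\rceil$ and Theorem \ref{decode} with $u=\lfloor\varepsilon b/12\rfloor$. Both $\lfloor b/L\rfloor$ and $u$ equal $n^{\beta+o(1)}$, so Theorem \ref{good} gives the required estimates.

For the second part, choose $0<\beta<1$ with $R^\beta<R+\varepsilon/2$, and put $b=\lfloor n^\beta\rfloor$. Then $rb=o(n)$. By (\ref{burst}), the error vector has $b$-symbol weight at most $(1-R^\beta-\varepsilon/4)n/2$ for large $m$. This is less than $d_b(C_m)/2$. Apply the decoder of the first part, with $\varepsilon/4$ in place of $\varepsilon$, to the windows of the received vector, and keep the nearest codeword.
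\end{proof}

\begin{remark}
By the Reiger Bound \cite{Rei}, an $[n,k]$ code cannot correct all single bursts of any length greater than $(n-k)/2$. So the second part of Corollary \ref{final} is asymptotically optimal, over every fixed field including $\F_2$.
\end{remark}

\section{Conclusions and open problems}
The runs of zeros of a vector and of its Fourier transform are linked by a dominance inequality (Theorem \ref{main}). This yields a BCH Bound for the $b$-symbol metric. For BCH codes it shows that $d_b$ can be of a larger order than both $d_1$ and $\dd_b$ (Theorem \ref{good} and Proposition \ref{ghw}), and the additional distance is available to an efficient decoder (Corollary \ref{final}).

We have determined the limit of $d_b(C_m)/n$ when $b=n^{1-o(1)}$ and $b=o(n)$. We do not know whether the bound $1-R^\beta$ is sharp for $\beta<1$. For binary codes, $d_1(C_m)$ has order $n/\log n$ \cite{Ber}, and $d_b\leq b\,d_1$, so a positive relative distance requires $b$ to be of order at least $\log n$. It is open whether a power of $\log n$ suffices. A related question is whether the logarithmic factor in Theorem \ref{finite} can be replaced by a linear one for primitive codes when $n$ is large in terms of $\delta$ and $b$.

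\begin{thebibliography}{99}\small
\bibitem{AHS} V. Ashvinkumar, M. Habib, S. Srivastava, Algorithmic improvements to list decoding of folded Reed--Solomon codes, arXiv:2508.12548.
\bibitem{Ber} E. R. Berlekamp, Long primitive binary BCH codes have distance $d\sim2n\ln R^{-1}/\log n$, \emph{IEEE Trans. Inf. Theory} 18 (1972).
\bibitem{CB} Y. Cassuto, M. Blaum, Codes for symbol-pair read channels, \emph{IEEE Trans. Inf. Theory} 57 (2011).
\bibitem{CLL} B. Chen, L. Lin, H. Liu, Constacyclic symbol-pair codes: lower bounds and optimal constructions, \emph{IEEE Trans. Inf. Theory} 63 (2017).
\bibitem{CZ} Y. Chen, Z. Zhang, Explicit folded Reed--Solomon and multiplicity codes achieve relaxed generalized Singleton bounds, \emph{Proc. STOC} (2025).
\bibitem{DZG} B. Ding, T. Zhang, G. Ge, Maximum distance separable codes for $b$-symbol read channels, arXiv:1609.09236.
\bibitem{DS} D. L. Donoho, P. B. Stark, Uncertainty principles and signal recovery, \emph{SIAM J. Appl. Math.} 49 (1989).
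\bibitem{GK} V. Guruswami, S. Kopparty, Explicit subspace designs, \emph{Combinatorica} 36 (2016).
\bibitem{GW} V. Guruswami, C. Wang, Linear-algebraic list decoding for variants of Reed--Solomon codes, \emph{IEEE Trans. Inf. Theory} 59 (2013).
\bibitem{Kurz} S. Kurz, Linear codes for $b$-symbol read channels attaining the Griesmer bound, arXiv:2507.07728.
\bibitem{LW} S. Lin, E. J. Weldon, Long BCH codes are bad, \emph{Inform. Control} 11 (1967).
\bibitem{LXY} S. Liu, C. Xing, C. Yuan, List decodability of symbol-pair codes, \emph{IEEE Trans. Inf. Theory} 65 (2019).
\bibitem{Luo} G. Luo, M. F. Ezerman, C. G\"uneri, S. Ling, F. \"Ozbudak, Griesmer bound and constructions of linear codes in $b$-symbol metric, arXiv:2401.04941.
\bibitem{Rei} S. H. Reiger, Codes for the correction of ``clustered'' errors, \emph{IRE Trans. Inf. Theory} 6 (1960).
\bibitem{HS} G. Sac Himelfarb, M. Schwartz, On the $b$-symbol weight distribution of dual Melas codes and a Poisson randomness postulate, arXiv:2610.38017.
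\bibitem{SOS} M. Shi, F. \"Ozbudak, P. Sol\'e, Geometric approach to $b$-symbol Hamming weights of cyclic codes, \emph{IEEE Trans. Inf. Theory} 67 (2021).
\bibitem{SZH} M. Shi, H. Zhu, T. Helleseth, The connections among Hamming metric, $b$-symbol metric, and $r$-th generalized Hamming metric, arXiv:2109.13764.
\bibitem{VP} M. Voorhoeve, A. J. van der Poorten, Wronskian determinants and the zeros of certain functions, \emph{Indag. Math.} 37 (1975).
\bibitem{Wei} V. K. Wei, Generalized Hamming weights for linear codes, \emph{IEEE Trans. Inf. Theory} 37 (1991).
\bibitem{YBS} E. Yaakobi, J. Bruck, P. H. Siegel, Constructions and decoding of cyclic codes over $b$-symbol read channels, \emph{IEEE Trans. Inf. Theory} 62 (2016).
\bibitem{ZS} H. Zhu, M. Shi, The $b$-symbol weight distribution of irreducible cyclic codes and related consequences, arXiv:2203.11567.
\end{thebibliography}
\end{document}
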